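# Worst-case time horizon of the large sample asymptotics for the ensemble Kalman filter with Lipschitz drift

Claude

*Autonomous unpublished manuscript*

**Abstract:** Le Gland, Monbet and Tran proved that, at each fixed time $k$, the ensemble Kalman filter (EnKF) with $N$ elements is within $C_k/\sqrt N$ of its mean-field limit. We determine the worst-case growth of $C_k$ for linear observations and a drift with Lipschitz constant $L>1$. If the coefficients are uniformly bounded, the initial condition is sub-Gaussian and the observations grow at most exponentially, then $\log C_k\le(\frac16+o(1))\,k^3\log L$ for Lipschitz test functions. The ensemble mean therefore follows its limit for at least $(1-o(1))(3\log N/\log L)^{1/3}$ steps.

This cannot be improved in general. We construct time-invariant dissipative models, with identity noise covariances and a Gaussian mixture as initial distribution, in which $\log C_k$ is of order $k^3$ and the approximation breaks down after $O((\log N)^{1/3})$ steps. The filter uses the correct model, and the result holds on a set of observation sequences whose probability can be made arbitrarily close to one. Five state variables and a scalar observation suffice. The constants $1/6$ and $3$ are approached as the dimension grows.

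**Key-words:** ensemble Kalman filter, mean-field limit, propagation of chaos, lower bound, filter divergence.

## 1 Introduction

Le Gland, Monbet and Tran [9, Theorem 5.2] showed that the EnKF converges to a mean-field limit at rate $1/\sqrt N$ in every $\mathbb L^p$. Their result covers locally Lipschitz drifts of polynomial growth and initial conditions with all moments. The linear case was also treated in [10]. Later work deals with square root filters [8], near-linear models [2], and high-probability Wasserstein bounds for transport ensemble filters [6]. These results concern a fixed number of steps.

Time-uniform estimates are known for classes of linear Gaussian models: in continuous time [5], for scalar models [3], and for the empirical covariance of multivariate models [4]. The survey [1] reports prefactors that grow exponentially with time in the near-linear setting, and asks for bounds that remain useful over long times.

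We show that for general Lipschitz drifts even an exponential prefactor is impossible, and we find the exact worst-case order. The closest earlier construction is that of Kelly, Majda and Tong [7], where the analysis step drives a finite ensemble away exponentially fast although the forecast model is stable. We take from it the idea of turning a large residual into a displacement of unobserved coordinates. That work concerns the size of the ensemble elements. We know of no earlier super-exponential lower bound on the sampling error.

### 1.1 The EnKF and its mean-field limit

Consider the system
$$X_k=f_k(X_{k-1})+W_k,\qquad Y_k=H_kX_k+V_k$$
in $\mathbb R^m\times\mathbb R^d$, with independent $X_0\sim\eta_0$, $W_k\sim\mathcal N(0,Q_k)$ and $V_k\sim\mathcal N(0,R_k)$. For an array $x=(x^1,\dots,x^N)$, write
$$\langle x\rangle=\frac1N\sum_{i=1}^Nx^i,\qquad \tilde x=x-\langle x\rangle,\qquad \|x\|_N=\langle|x|^2\rangle^{1/2}.$$
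The operator norm is $\|\cdot\|$ and the $\mathbb L^q$ norm is $\|\cdot\|_q$.

The EnKF starts from an i.i.d. sample $X_0^{i,f}$ of $\eta_0$ and uses independent copies $W_k^i,V_k^i$ of the noises:
$$X_k^{i,f}=f_k(X_{k-1}^{i,a})+W_k^i,\qquad X_k^{i,a}=X_k^{i,f}+K_k(P_k^N)\,(Y_k-H_kX_k^{i,f}-V_k^i).\tag{1}$$
Here $P_k^N=\langle\tilde X_k^f(\tilde X_k^f)^*\rangle$ and $K_k(P)=PH_k^*(H_kPH_k^*+R_k)^{-1}$.

As in [9, 12], define i.i.d. vectors $\bar X_k^{i,f},\bar X_k^{i,a}$ by the same recursion with the same inputs, replacing $P_k^N$ by the covariance matrix $\bar P_k$ of $\bar X_k^{1,f}$. The law $\bar\mu_k^a$ of $\bar X_k^{1,a}$ is the limit of the empirical distribution $\mu_k^{N,a}$ of the analysis ensemble.

### 1.2 How long does the approximation last?

Set
$$\mathcal E_k^N=|\langle X_k^a\rangle-\mathbb E\bar X_k^{1,a}|,\qquad \tau_N=\inf\{k:\mathcal E_k^N>1\},\qquad k_*(N)=\Big(\frac{3\log N}{\log L}\Big)^{1/3},$$
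where $L>1$ is a Lipschitz constant for the drift. Let
$$\theta_d=\frac{d+1-\sqrt{2d+1}}{d}$$
be the root in $(0,1)$ of $d(1-\theta)^2=2\theta$. Then $\theta_1=2-\sqrt3$, and $\theta_d\to1$ as $d\to\infty$. The results are as follows.

- Under Assumption A′ below, a time-uniform version of the global Lipschitz assumption of [9], we have $\sqrt N\,\mathbb E\,\mathcal E_k^N\le L^{(1+o(1))k^3/6}$. With probability tending to one, $\tau_N\ge(1-o(1))k_*(N)$.
- For every $d\ge1$, $0<\kappa<\theta_d$ and $0<\delta<1$, there is a time-invariant model in dimension $2d+3$ whose drift is $L$-Lipschitz and satisfies $|f(x)|\le\delta|x|$, with the following property. On a set of observation sequences of probability at least $1-\delta$, we have $\liminf_N\sqrt N\,\mathbb E\,\mathcal E_k^N\ge L^{\kappa k^3/6}$ for all large $k$.
- For the same model and observations, at times between $\kappa^{-1/3}k_*(N)$ and $(\log N)^{2/5}$, the Prokhorov distance between $\mu_k^{N,a}$ and $\bar\mu_k^a$ tends to its maximal value $1$ in probability.

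Thus, in the worst case, following the mean-field limit for $k$ steps requires $\exp(\Theta(k^3))$ elements. The cube comes from three successive products. The spread, and hence the gain, can grow like $L^k$. The mean is multiplied by the gain at each step, and can reach $L^{k^2/2}$. An error in the gain is multiplied by the mean residual at each step, which gives $L^{k^3/6}$.

Section 2 contains the estimates for the upper bound. The model is built in Section 3 and analysed in Section 4. The two theorems are stated and proved in Section 5, and Section 6 compares with particle filters. As in [9], probabilities refer to the simulated variables for a given observation sequence, unless stated otherwise.

## 2 A priori estimates, and contiguity of the elements

**Assumption A′** There are constants $L>1$ and $B\ge1$ such that, for all $k$ and all $q\ge1$, the drift $f_k$ is $L$-Lipschitz and
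$$|f_k(0)|,\ \|H_k\|,\ \|Q_k\|,\ \|R_k\|,\ \|R_k^{-1}\|\le B,\qquad |Y_k|\le B^{k+1},\qquad \|X_0\|_q\le B\sqrt q .$$

For observations generated by the model, the other conditions give $\mathbb E|Y_k|=O(L^k)$. The condition on $Y_k$ then holds almost surely for some $B$. In this section $C$ depends only on $L,B,m,d$.

### 2.1 The gain as a function of a square root of the covariance

**Lemma 2.1** *For matrices $A,A'$ of the same size with $m$ rows,*
$$\|K_k(AA^*)\|\le C\|A\|,\qquad \|K_k(AA^*)-K_k(A'A'^*)\|\le C(1+\|A\|)\,\|A-A'\| .$$

Proof. Put $Z=R_k^{-1/2}H_kA$ and $\Phi(Z)=Z^*(I+ZZ^*)^{-1}$. Then $K_k(AA^*)=A\Phi(Z)R_k^{-1/2}$ and $\|\Phi(Z)\|\le1/2$. The derivative of $\Phi$ in the direction $E$ is
$$(I+Z^*Z)^{-1}E^*(I+ZZ^*)^{-1}-\Phi(Z)E\,\Phi(Z),$$
so $\Phi$ is $\frac54$-Lipschitz. To conclude, write $A\Phi(Z)-A'\Phi(Z')=A(\Phi(Z)-\Phi(Z'))+(A-A')\Phi(Z')$. □

### 2.2 Growth of the spread and of the moments

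**Lemma 2.2** *Let $\Sigma_k=\|\tilde X_k^f\|_N$. Under Assumption A′, for $q\ge2$,*
$$\|1+\Sigma_k\|_q\le(C\sqrt q)^{k+1},\qquad \|K_k(\bar P_k)\|\le CL^k,\qquad \|\bar X_k^{1,f}\|_q+\|\bar X_k^{1,a}\|_q\le\sqrt q\,C^{k+1}L^{k^2/2}.$$

Proof (by induction). An $L$-Lipschitz map multiplies the trace of a covariance matrix by at most $L^2$. Moreover, for $K=K_k(P)$,
$$(I-KH_k)P(I-KH_k)^*+KR_kK^*=(I-KH_k)P\le P .$$
With Lemma 2.1, this gives
$$\Sigma_{k+1}\le L\Sigma_k(1+C\|V_k\|_N)+\|W_{k+1}\|_N .$$
The noises on the right are independent of $\Sigma_k$, and the first bound follows.

The same two facts give $\operatorname{tr}\bar P_{k+1}\le L^2\operatorname{tr}\bar P_k+C$. Hence $\operatorname{tr}\bar P_k\le CL^{2k}$, and Lemma 2.1 gives the second bound.

Finally let $x_k=\sqrt q\,B^{k+1}+\|\bar X_k^{1,f}\|_q$. Then $\|\bar X_k^{1,a}\|_q\le CL^kx_k$ and $x_{k+1}\le CL^kx_k$, which gives the third bound. □

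### 2.3 Contiguity with explicit dependence on time

**Proposition 2.3** *Let $\Delta_k=\|X_k^a-\bar X_k^a\|_N$. Under Assumption A′, for $p\ge2$,*
$$\sqrt N\,\|\Delta_k\|_p\le L^{k^3/6}\exp\{C_p(k+1)^2\log(k+2)\}.$$

Proof. With $\bar J_k=Y_k-H_k\bar X_k^f-V_k$, we have
$$X_k^a-\bar X_k^a=(I-K_k(P_k^N)H_k)(X_k^f-\bar X_k^f)+(K_k(P_k^N)-K_k(\bar P_k))\bar J_k .$$
Let $\bar P_k^N$ be the empirical covariance of $\bar X_k^f$. Apply Lemma 2.1 to the two matrices whose columns are the centred elements divided by $\sqrt N$. With $\Delta_{-1}=0$, this gives
$$\|K_k(P_k^N)-K_k(\bar P_k^N)\|\le C(1+\Sigma_k)\Delta_{k-1}.$$
For the remaining difference we use [9, Proposition 3.1]: for covariance matrices $P,P'$,
$$\|K_k(P)-K_k(P')\|\le\|I-K_k(P')H_k\|\,\|H_k\|\,\|R_k^{-1}\|\,\|P-P'\|.$$
Hence $\Delta_k\le\Gamma_k\Delta_{k-1}+\Gamma_k'$, where
$$\Gamma_k=C(1+\Sigma_k)(1+\|\bar J_k\|_N),\qquad \Gamma_k'=CL^k\|\bar P_k^N-\bar P_k\|\,\|\bar J_k\|_N .$$

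The Marcinkiewicz–Zygmund inequality states that $\|\langle x\rangle\|_q\le C\sqrt{q/N}\,\|x^1\|_q$ for centred i.i.d. $x^i$ and $q\ge2$. Together with Lemma 2.2 and the Cauchy–Schwarz inequality, it gives, for $j\le k$,
$$\|\Gamma_j\|_q\le(Cq)^{k+1}L^{j^2/2},\qquad \|\Gamma_j'\|_q\le N^{-1/2}q^2C^{k+1}L^{3k^2/2}.$$
Now $\Delta_k\le\sum_{j\le k}\Gamma_j'\,\Gamma_{j+1}\cdots\Gamma_k$. Apply the Hölder inequality with $q=p(k+1)$, and use $\sum_{j\le k}j^2/2=k^3/6+O(k^2)$. □

## 3 Construction of the model

The state is $(u,v,w,z)\in\mathbb R^d\times\mathbb R^d\times\mathbb R\times\mathbb C$, and only $u$ is observed. The spread of $v$ grows exponentially and produces a large gain. The analysis step turns the residual in $u$ into a displacement of $v$, and the drift feeds this displacement back into $u$ through a staircase function.

Because the noises are Gaussian, some elements fall behind the others. If they stayed behind, they would eventually dominate the empirical covariance and stop the growth. The staircase therefore makes the bulk of the ensemble wait during a fraction $1-\theta$ of the steps, so that late elements catch up.

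The components $w$ and $z$ turn this growth into sensitivity. The ensemble mean of $z$ lies near a large circle, and its phase is expanded at each step by a factor proportional to the residual.

### 3.1 Parameters and scales

Fix $L>1$, $d\ge1$, $\delta\in(0,1)$ and $\kappa\in(0,\theta_d)$. Choose successively:

- $\theta\in(\kappa,\theta_d)$ and $1<\Lambda<\lambda<\min(L,\Lambda^2)$ with $\Lambda^\theta>L^\kappa$;
- a small $\alpha>0$, and then a large $D\ge2$, such that
$$d((1-\theta)^2-\alpha^2)>2\theta,\qquad d(D-1)(1-\theta-\alpha)\ge2D\theta,\qquad d(D-1)\theta\ge4,\tag{2}$$
which is possible since $d(1-\theta)>d(1-\theta)^2>2\theta$;
- $\eta>0$ with $\Lambda(1-5\eta)\ge1+2\eta$;
- $\varepsilon\in(0,\frac12)$ with $C_0\varepsilon\le\eta$, $\lambda+5\varepsilon\le L$ and $(2\lambda C_0+5)\varepsilon\le\delta$, where $C_0=2(2\lambda)^{2/\theta}$;
- a sufficiently large number $M$.

In Sections 3 and 4, the constants $c,C>0$ and those in $O(\cdot)$ may depend on the parameters chosen before $M$. They do not depend on $M$, $k$, $N$ or the observations. For arrays, $O(\cdot)$ refers to $\|\cdot\|_N$. Put
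$$\gamma_k=M^D\Lambda^k,\quad \sigma_k=M^{D+1/4}\lambda^k,\quad \rho_k=\gamma_k/\sigma_k,\quad t_k=M^{1/4}(k+1)^2,\quad \omega=M^{-1/2}.$$
The numbers $\gamma_k$ and $\sigma_k$ will be the sizes of the gain and of the spread. Note that $\rho_k^2\le\omega$ and $\sum_k\rho_k=O(M^{-1/4})$.

Call $k\ge1$ a *jump time* if $\lfloor\theta k\rfloor>\lfloor\theta(k-1)\rfloor$. Starting from $a_0=M$ and $\beta_{-1}=0$, define
$$b_k=\gamma_ka_k,\qquad \beta_k=\lambda\beta_{k-1}+\varepsilon b_k,\qquad a_{k+1}=\begin{cases}\varepsilon\eta\,b_k&\text{if $k$ is a jump time,}\\ a_k&\text{otherwise.}\end{cases}$$

**Lemma 3.1** *For $M$ large, the following hold.*

*(a) $M^{1+\lfloor\theta k\rfloor}\le a_{k+1}\le M^{1+D\theta k}\Lambda^{\theta k^2/2+2k}$, and $\log a_k\sim\frac12\theta k^2\log\Lambda$ as $k\to\infty$.*

*(b) $\beta_k\le C_0\varepsilon b_k\le\eta b_k$.*

*(c) $a_l\ge t_k/\omega$ whenever $l>\alpha k$.*

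*(d) $b_l\le a_l^{D+2}$ for $l\ge1$.*

Proof. The jump times are $\lceil n/\theta\rceil$, $n\ge1$, and a jump at time $j$ multiplies $a_j$ by $\varepsilon\eta\gamma_j\in[M,\gamma_j]$. This gives (a).

There are at least $\theta(k-j)-2$ jump times in $[j,k-1]$. If $M\ge(2\lambda)^{1/\theta}$, then $b_j/b_k\le(2\lambda)^{2/\theta-(k-j)}$. Inserting this in $\beta_k=\varepsilon\sum_{j\le k}\lambda^{k-j}b_j$ gives (b).

For (c), use $a_l\ge M\,2^{\theta\alpha k-2}\ge M^{3/4}(k+1)^2$. For (d), use $M\le a_l$ and $\Lambda^l\le M^{1+\lfloor\theta(l-1)\rfloor}\le a_l$. □

### 3.2 Drift and initial distribution

Fix a unit vector $\mathbf e\in\mathbb R^d$. By the choice of $\eta$, we have $(1+2\eta)b_k<(1-4\eta)b_{k+1}$.

*The staircase.* Let $g(r)=\min(\varepsilon r,M)$ on $[0,(1-4\eta)b_1]$. For $k\ge1$, let $g=a_{k+1}$ on $[(1-3\eta)b_k,(1-4\eta)b_{k+1}]$. Interpolate linearly on the remaining intervals. Then $g$ is nondecreasing and $\varepsilon$-Lipschitz.

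*The expanding windows.* The map $F_\beta(x)=x\min(1,(2\beta/|x|-1)_+)$ is $1$-Lipschitz and bounded by $\beta$. It is the identity for $|x|\le\beta$ and vanishes for $|x|\ge2\beta$. Put $\psi_0=\varepsilon F_{\beta_0}$ and $\psi_k(v)=F_{\beta_k}(v-b_k\mathbf e)$ for $k\ge1$. These maps have disjoint supports. Define
$$\psi=\sum_{k\ge0}\psi_k,\qquad s=\sum_{k\ge0}s_k\psi_k,\qquad s_k=2\rho_{k+1}/\sigma_k .$$
Then $\psi$ is $1$-Lipschitz and $s$ is $s_0$-Lipschitz. Since $s_k\beta_k\le2\omega a_k$ and $s_0\le2\omega$, we have
$$|s(v)|\le2\omega\,g(|v|),\qquad\text{and}\qquad |\psi(v)|\le\beta_l\ \text{ if }\ |v|\le(1-3\eta)b_{l+1}.\tag{3}$$

*The winding map.* Let $\nu\in(0,\varepsilon^2/2)$ be the variance of $\varepsilon\sin Z$ for a standard normal $Z$. For $k\ge1$, put
$$r_k=\frac{\nu}{2+\nu}\,a_k,\qquad n_k=\lceil\omega r_k\rceil .$$
Take smooth cutoffs $\chi_0,\chi_1$ with values in $[0,1]$, where $\chi_0=1$ on $[0,1]$ and vanishes beyond $2$, and $\chi_1=1$ on $[\frac12,2]$ and vanishes outside $[\frac14,4]$. Set
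$$G(z)=\chi_0(\omega|z|)+\sum\chi_1(|z|/r_k)\,(z/|z|)^{n_k},$$
with one term for each distinct value of $r_k$. For $M$ large the supports are disjoint, and $1/r_k\le n_k/r_k\le2\omega$. Hence
$$|G|\le1,\qquad \|\nabla G\|\le C\omega,\qquad \|\nabla^2G\|\le C\omega^2.\tag{4}$$

*The model.* Take $Q_k=I$, $R_k=I$, $H_k(u,v,w,z)=u$ and
$$f(u,v,w,z)=\Big(\,(g(|v|)-\varepsilon\sin w)\,\mathbf e-s(v),\ \ \lambda\psi(v),\ \ 0,\ \ \varepsilon\sin(w)\,G(z)\Big).\tag{5}$$
Let $W_0=(W_0^u,W_0^v,W_0^w,W_0^z)$ be standard Gaussian, and let $T$ be an independent Bernoulli variable with parameter $\delta/2$. Set $X_0=W_0$, except that when $T=1$ the $v$-component is replaced by
$$\frac{\sigma_0}{\varepsilon\sqrt{\delta/2}}\,W_0^v-\frac{4\gamma_0}{\delta}\,W_0^u .$$
Thus $\eta_0$ is a mixture of two centred Gaussian distributions, with $\operatorname{Cov}(u)=I$ and $\operatorname{Cov}(v,u)=-2\gamma_0I$.

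Call an observation sequence *admissible* if $|Y_k|\le t_k$ for all $k$.

**Proposition 3.2** *The drift (5) is $L$-Lipschitz and satisfies $|f(x)|\le\delta|x|$. The observation sequence generated by the model is admissible with probability at least $1-\delta$. Assumption A′ holds for admissible sequences.*

Proof. The map $f-(0,\lambda\psi,0,0)$ is $5\varepsilon$-Lipschitz and vanishes at $0$. Lemma 3.1(b) gives $|\psi(v)|\le2C_0\varepsilon|v|$. The first claim follows from the choice of $\varepsilon$.

The signal therefore satisfies $|X_k|\le\delta|X_{k-1}|+|W_k|$, so $\mathbb E[\,|Y_k|\mid T=0]\le C$. By the Markov inequality, a non-admissible sequence has probability at most $\delta/2+\sum_kC/t_k\le\delta$. The last claim holds with $B$ depending on $M$. □

## 4 Behaviour of the ensemble

Fix an admissible sequence and let $k_N=(\log N)^{2/5}$. For fixed $M$, the numbers $a_k,\gamma_k,\sigma_k,1/\rho_k$ are all $N^{o(1)}$, uniformly in $k\le k_N+1$. "With high probability" means with probability tending to one as $N\to\infty$, and $N$ is taken large in terms of $M$.

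Put
$$J_k=Y_k-u_k^f-V_k,\qquad S_k=I+\langle\tilde u_k^f(\tilde u_k^f)^*\rangle .$$
For each component $x\in\{u,v,w,z\}$, the analysis step in (1) reads
$$x_k^a=x_k^f+K_k^xJ_k,\qquad K_k^x=\langle x_k^f(\tilde u_k^f)^*\rangle S_k^{-1}.\tag{6}$$
In particular, the $(u,v,w)$-components of the ensemble do not depend on the noises $W_j^z$. We write $v_k$ for $v_k^a$.

### 4.1 Confinement of the elements

Introduce the events
$$\mathcal G_k=\{\|K_j^v+\gamma_jI\|\le\varepsilon^2\gamma_j\ \text{ for all } j\le k\}$$
and the sets
$$\mathcal B_0=\{M/\varepsilon\le|v|\le\beta_0\},\qquad \mathcal B_k=\{|v-b_k\mathbf e|\le\beta_k\}\quad(k\ge1).$$
Let $\Xi_k^i=\max_{j\le k}(|W_j^{u,i}|+|W_j^{v,i}|+|V_j^i|)$, and call element $i$ *$k$-regular* if $\Xi_k^i\le t_k$. Finally put
$$h_k=\frac M\varepsilon(k+1)^{8D+16},\qquad \mathcal W_k=\{j:\lfloor\alpha k\rfloor\le j\le k-1-\lfloor\theta(k-1)\rfloor\}.$$
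Note that $\mathcal W_0=\{0\}$.

**Lemma 4.1** *On $\mathcal G_k$, a $k$-regular element satisfies $|v_k|\le(1+\eta)b_k$. If in addition $|v_j|\ge h_k$ for some $j\in\mathcal W_k$, then $v_k\in\mathcal B_k$.*

Proof. Write $t=t_k$. Initially $|v_0|\le C\sigma_0t$. This settles the case $k=0$, since $C\sigma_0t_0\le\beta_0$.

Let $1\le j\le k$ and $g_j=g(|v_{j-1}|)$. By (3) and (5), $|J_j+g_j\mathbf e|\le3t+2\omega g_j$. Hence on $\mathcal G_k$,
$$|v_j-\lambda\psi(v_{j-1})-\gamma_jg_j\mathbf e|\le\gamma_j\big((\varepsilon^2+4\omega)g_j+7t\big)\le\varepsilon\gamma_j\max(g_j,t/\omega).\tag{7}$$

*No element gets ahead.* Let $\alpha k<l\le k$, so that $t/\omega\le a_l$. We claim that
$$|v_j|\le(1-4\eta)b_l\ \text{ for } j<l,\qquad |v_l|\le(1+\eta)b_l.\tag{8}$$
First, $|v_0|\le CM^{-1/4}\gamma_0a_l\le(1-4\eta)b_l$. Next, if $j\le l$ and $|v_{j-1}|\le(1-4\eta)b_l$, then $g_j\le a_l$ and $|\psi(v_{j-1})|\le\beta_{l-1}$. So (7) gives
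$$|v_j|\le\gamma_ja_l+\varepsilon b_l+\lambda\beta_{l-1}=\gamma_ja_l+\beta_l\le(\Lambda^{j-l}+\eta)b_l .$$
This proves (8), because $1/\Lambda\le1-5\eta$. The case $l=k$ is the first assertion.

*Late elements catch up.* Let $\iota_j$ be the largest $l\ge1$ with $(1-3\eta)b_l\le|v_j|$, or $0$ if there is none. By (8), $\iota_j\le j$ for $\lfloor\alpha k\rfloor\le j\le k-1$.

Call the element *launched* at time $j$ if $|v_j|\ge M/\varepsilon$ and $a_{\iota_j+1}\ge t/\omega$. If $|v_j|\ge h_k$, it is launched. Indeed, Lemma 3.1(d) gives $h_k\le b_{\iota_j+1}\le a_{\iota_j+1}^{D+2}$, so
$$a_{\iota_j+1}\ge\max(M,(k+1)^8)\ge M^{3/4}(k+1)^2=t/\omega .$$

Suppose the element is launched at time $j-1$, where $\lfloor\alpha k\rfloor<j\le k-1$, and put $l=\iota_{j-1}$. Then $g_j\ge a_{l+1}\ge t/\omega$ and $|\psi(v_{j-1})|\le\beta_l$. Let $l'$ be the smaller of $j$ and the first jump time $\ge l+1$. Then $l<l'\le j$ and $a_{l'}=a_{l+1}$, so (7) gives
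$$|v_j|\ge(1-\varepsilon)b_{l'}-\lambda\beta_{l'-1}=b_{l'}-\beta_{l'}\ge(1-\eta)b_{l'} .$$
Therefore $\iota_j\ge l'$, the element is still launched at time $j$, and
$$\lfloor\theta\iota_j\rfloor\ge\min\big(\lfloor\theta j\rfloor,\ \lfloor\theta\iota_{j-1}\rfloor+1\big).$$

After a launch at time $j_0\in\mathcal W_k$, induction gives $\lfloor\theta\iota_j\rfloor\ge\min(\lfloor\theta j\rfloor,j-j_0)$ for $j_0\le j\le k-1$. By the definition of $\mathcal W_k$, it follows that $\lfloor\theta\iota_{k-1}\rfloor=\lfloor\theta(k-1)\rfloor$, and hence $g_k\ge a_k$. By (8), $g_k\le a_k$ and $|\psi(v_{k-1})|\le\beta_{k-1}$. Now (7) gives $|v_k-b_k\mathbf e|\le\lambda\beta_{k-1}+\varepsilon b_k=\beta_k$. □

Put $\ell_0(v)=\varepsilon v$, and $\ell_k(v)=v-b_k\mathbf e$ for $k\ge1$. The departure of the drift from its affine form on $\mathcal B_k$ is measured by the array
$$E_k=|g(|v_k|)-a_{k+1}|+|s(v_k)-s_k\psi(v_k)|+\sigma_k^{-1}|\psi(v_k)-\ell_k(v_k)| .$$
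It vanishes when $v_k\in\mathcal B_k$. It is at most $Ca_{k+1}$ when $|v_k|\le(1+\eta)b_k$, and always at most $C(a_{k+1}+|v_k|)$.

**Lemma 4.2** *With high probability, $\mathbf 1_{\mathcal G_k}\|E_k\|_N\le CM^{-1}e^{-ck^2}$ for all $k\le k_N$.*

Proof. *Regular elements.* Let $I^i$ be the indicator of $\mathcal G_k\cap\{|v_j^i|<h_k\text{ for all }j\in\mathcal W_k\}$.

Condition on everything simulated before the perturbations $V_j^i$. The event $\mathcal G_j$ is then determined. On it, the vectors $v_j^i$ are independent and Gaussian, with densities at most $(C/\gamma_j)^d$. Successive conditioning gives, for every set $A$ of indices,
$$\mathbb E\prod_{i\in A}I^i\le p_k^{|A|},\qquad p_k=\prod_{j\in\mathcal W_k}(Ch_k/\gamma_j)^d,$$
where we take $C\ge1$. As in the Chernoff bound of [11], expanding $\prod_i(1+I^i)$ gives $\mathbb E\,2^{\sum_iI^i}\le e^{Np_k}$. Thus
$$\mathbb P(\langle I\rangle>2p_k)\le(e/4)^{Np_k}.$$
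Since $p_k\ge N^{-o(1)}$, these probabilities have sum $o(1)$ over $k\le k_N$. By Lemma 4.1, the regular elements then contribute at most $Cp_ka_{k+1}^2$ to $\mathbf 1_{\mathcal G_k}\|E_k\|_N^2$.

The set $\mathcal W_k$ has at least $(1-\theta-\alpha)k+\theta$ members, and their sum is $((1-\theta)^2-\alpha^2)k^2/2+O(k+1)$. By Lemma 3.1(a),
$$p_ka_{k+1}^2\le M^{2+2D\theta k-d(D-1)((1-\theta-\alpha)k+\theta)}\ \Lambda^{\theta k^2-d((1-\theta)^2-\alpha^2)k^2/2}\ e^{C(k+1)\log(k+2)} .$$
By (2), this is at most $CM^{-2}e^{-ck^2}$.

*Other elements.* On $\mathcal G_k$, an element with $\Xi_k>t_k$ satisfies $|v_0|\le C\sigma_0\Xi_k$ and $|v_j|\le C\gamma_j(|v_{j-1}|+\Xi_k)$ for $1\le j\le k$. Its value of $E_k^2$ is therefore at most
$$\Theta^i=M^{C(k+1)^2}(\Xi_k^i)^2\,\mathbf 1\{\Xi_k^i>t_k\}.$$
These variables are i.i.d. We have $\mathbb P(\Xi_k^i>x)\le C(k+1)e^{-cx^2}$ and $t_k^2=M^{1/2}(k+1)^4$. So for $M$ large, $\|\Theta^1\|_2\le M^{-2}e^{-k^2}$ for all $k$. The Chebyshev inequality gives $\mathbb P(\langle\Theta\rangle>2M^{-2}e^{-k^2})\le1/N$, and a union bound completes the proof. □

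### 4.2 Control of the empirical gain

For $k\ge1$, let $\xi_k=\varepsilon\sin w_{k-1}^a$.

**Proposition 4.3** *There is an event $\Omega_N$ of high probability, not involving the noises $W_j^z$, on which the following holds. For $0\le k\le k_N$, the event $\mathcal G_k$ occurs, $\|\tilde u_k^f\|_N+\|\tilde J_k\|_N\le C$ and $|\langle J_k\rangle|\le Ca_k$. For $1\le k\le k_N$,*
$$S_k=2I+\nu\mathbf e\mathbf e^*+O(\omega),\qquad \langle\xi_k\tilde u_k^f\rangle=-\nu\mathbf e+O(\omega),\qquad \langle J_k\rangle=-a_k(\mathbf e+O(\omega)).\tag{9}$$

Proof (by induction). Let $y_k$ be the centred version of the array $\psi(v_k)/\sigma_k$. Let $y=TW_0^v/\sqrt{\delta/2}$, whose entries are i.i.d. and centred, with covariance $I$. Put
$$\xi_k^\circ=\varepsilon\sin W_{k-1}^w,\qquad U_k=W_k^u-\xi_k^\circ\mathbf e .$$
The pairs $(\xi_k^{\circ,i},U_k^i)$ are i.i.d. and centred, and $U_k^i$ has covariance $I+\nu\mathbf e\mathbf e^*$. By (5) and (6), they are independent of the array $y_{k-1}$. Likewise, the array $W_k^w$ is independent of the array $u_k^f$.

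By the Chebyshev inequality and a union bound, the following hold with high probability for all $k\le k_N$.

- The arrays $W_k^u,W_k^v,V_k$ have norm at most $C$.
- The empirical first and second moments of $(u_0^f,v_0^f,y)$, and of $(\xi_k^\circ,U_k)$, are within $N^{-1/4}$ of their expectations.
- $\|\langle y_{k-1}(\xi_k^\circ,U_k)^*\rangle\|\le N^{-1/4}\|y_{k-1}\|_N$ and $|\langle W_k^w\tilde u_k^f\rangle|\le N^{-1/4}\|\tilde u_k^f\|_N$.

Let $\Omega_N$ be the intersection of these events with that of Lemma 4.2. On $\Omega_N$ we prove the proposition together with
$$\|y_k-y\|_N\le C_1\sum_{j\le k}\rho_j,\qquad \|w_k^a-W_k^w\|_N\le N^{-1/5}.\tag{10}$$
At each time, the second bound in (10) follows from the bounds in the proposition, because $\|K_k^wJ_k\|_N\le CN^{-1/4}a_k$.

For $k=0$, the bounds on $u_0^f$ and $J_0$ follow from the first item above and from $|Y_0|\le t_0\le a_0$. The second item gives $K_0^v=-\gamma_0I+o(1)$, so $\mathcal G_0$ holds. By Lemma 4.2 and the definition of $\eta_0$,
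$$y_0=\varepsilon\tilde v_0/\sigma_0+O(M^{-1})=y+O(\rho_0).$$

Assume the assertions up to time $k-1$. For $M$ large, (10) puts the matrix $\langle y_{k-1}y_{k-1}^*\rangle$ within $\varepsilon^2/4$ of $I$. This is the only information on the size of $y_{k-1}$ used below, so the constants do not depend on $C_1$.

Each of $\|E_{k-1}\|_N$, $N^{-1/5}$ and $1/\sigma_k$ is $O(\rho_k^2)$; for the last, use $\lambda\le\Lambda^2$. Therefore (5) gives
$$\tilde u_k^f=-2\rho_ky_{k-1}+U_k+O(\rho_k^2),\qquad \tilde v_k^f/\sigma_k=y_{k-1}+O(\rho_k^2).$$
This yields the bounds on $\tilde u_k^f$ and $\tilde J_k$, and the first two relations in (9). The third follows from (3), the bound on $E_{k-1}$, and $|Y_k|\le t_k\le\omega a_k$. We also obtain
$$\langle v_k^f(\tilde u_k^f)^*\rangle=-2\gamma_k\big(\langle y_{k-1}y_{k-1}^*\rangle+O(\rho_k)\big).$$
Since $\|2(2I+\nu\mathbf e\mathbf e^*)^{-1}-I\|\le\varepsilon^2/4$, it follows that
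$$\|K_k^v+\gamma_kI\|\le\big(\varepsilon^2/2+O(M^{-1/4})\big)\gamma_k .$$
Thus $\mathcal G_k$ holds. Lemma 4.2 now applies at time $k$, and gives
$$y_k=(\tilde v_k^f+K_k^v\tilde J_k)/\sigma_k+O(\|E_k\|_N)=y_{k-1}+O(\rho_k).$$
This proves (10) at time $k$, provided $C_1$ was chosen large enough, before $M$. □

### 4.3 Expansion of the phase

Let $\zeta_k=\langle z_k^a\rangle$, and introduce the real array $q_k=1+(\tilde u_k^f)^*S_k^{-1}\langle J_k\rangle$. It is nonzero, since $\langle q_k\rangle=1$. By (5) and (6),
$$z_k^f=\xi_kG(z_{k-1}^a)+W_k^z,\qquad \zeta_k=\langle q_kz_k^f\rangle,\qquad \tilde z_k^a=\tilde z_k^f+K_k^z\tilde J_k,\tag{11}$$
with $z_0^f=W_0^z$. On $\Omega_N$, the last expression is a linear function of $z_k^f$ with norm at most $C$. By Proposition 4.3, we also have
$$\|q_k\|_N\le Ca_k\quad(k\ge0),\qquad \langle q_k\xi_k\rangle=r_k(1+O(\omega))\quad(k\ge1).\tag{12}$$

We isolate a single Gaussian coordinate of the noise at time $1$:
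$$W_1^z=W^\circ+\mathrm i\,x\,\frac{q_1}{\|q_1\|_N},\qquad x=\frac{\langle q_1\operatorname{Im}W_1^z\rangle}{\|q_1\|_N}.$$
Let $\mathcal A$ be the $\sigma$-field generated by $W^\circ$ and by all simulated variables other than $W_1^z$. Since $q_1$ does not depend on $W_1^z$, the variable $x$ has law $\mathcal N(0,1/N)$ and is independent of $\mathcal A$.

Let $\Omega_N'\in\mathcal A$ be the part of $\Omega_N$ on which $\|W_k^z\|_N\le2$ and $|\langle q_kW_k^z\rangle|\le1$ for all $k\le k_N$, with $W^\circ$ in place of $W_1^z$. This event has high probability, because $\|q_k\|_N\le N^{o(1)}$. Given $\mathcal A$, the $z$-components are smooth functions of $x$, and a dot denotes $d/dx$.

Put $\Pi_k=n_1\cdots n_{k-1}$, with $\Pi_1=1$.

**Lemma 4.4** *On $\Omega_N'$, for $|x|\le\omega$ and $1\le k\le k_N$, we have $\|\tilde z_k^a\|_N\le C$ and $r_k/2<|\zeta_k|<2r_k$. A continuous argument $\varphi_k(x)$ of $\zeta_k$ satisfies*
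$$c\,2^{-k}\,\Pi_k\le\dot\varphi_k\le C\,2^k\,\Pi_k .$$

Proof (by induction). Since $|\xi_kG|\le1$, we have $\|z_k^f\|_N\le4$, and hence $\|\tilde z_k^a\|_N\le C$, for $0\le k\le k_N$. By (4), (11) and (12),
$$\zeta_k=r_k\big(G(\zeta_{k-1})+O(\omega)\big).\tag{13}$$
Since $|\zeta_0|\le1$, we have $G(\zeta_0)=1$. By induction, $r_k/2<|\zeta_k|<2r_k$ and $|G(\zeta_k)|=1$ for $k\ge1$.

Recall that $\dot\varphi_k=\operatorname{Im}(\dot\zeta_k/\zeta_k)$. We propagate the cone conditions
$$0<|\dot\zeta_k/\zeta_k|\le2\dot\varphi_k,\qquad \|\dot{\tilde z}{}_k^a\|_N\le\omega|\dot\zeta_k| .\tag{14}$$

For $k=1$, we have $\dot\zeta_1=\mathrm i\|q_1\|_N$ and $\zeta_1=r_1(1+O(\omega))$. By (12), $r_1/2\le\|q_1\|_N\le Cr_1$. This gives the first condition, and $c\le\dot\varphi_1\le C$. The second holds because $\|\dot{\tilde z}{}_1^a\|_N\le C$ while $\omega r_1\ge cM^{1/2}$.

Assume (14) at time $k$. By (4) and (11),
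$$\dot z_{k+1}^f=\xi_{k+1}\nabla G(z_k^a)\,(\dot\zeta_k+\dot{\tilde z}{}_k^a)=\xi_{k+1}\nabla G(\zeta_k)\,\dot\zeta_k+O(\omega^2|\dot\zeta_k|).$$
Near $\zeta_k$ we have $G(z)=(z/|z|)^{n_k}$, so $\nabla G(\zeta_k)\dot\zeta_k=\mathrm i\,n_k\dot\varphi_kG(\zeta_k)$. Also $\omega|\dot\zeta_k|\le4n_k\dot\varphi_k$ by (14). Hence
$$\dot z_{k+1}^f=n_k\dot\varphi_k\big(\mathrm i\,\xi_{k+1}G(\zeta_k)+O(\omega)\big).$$
Average against $q_{k+1}$, and use (12) and (13), to obtain
$$\dot\zeta_{k+1}/\zeta_{k+1}=\mathrm i\,n_k\dot\varphi_k\,(1+O(\omega)).$$
This gives the first condition at time $k+1$, and $n_k/2\le\dot\varphi_{k+1}/\dot\varphi_k\le2n_k$. Finally,
$$\|\dot{\tilde z}{}_{k+1}^a\|_N\le Cn_k\dot\varphi_k\le C|\dot\zeta_{k+1}|/r_{k+1}\le\omega|\dot\zeta_{k+1}| .\qquad\square$$

**Proposition 4.5** *The event $\Omega_N''=\Omega_N'\cap\{|x|\le\omega\}$ has high probability. For $1\le k\le k_N$, $z\in\mathbb C$ and $\varrho>0$,*
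$$\mathbb P\big(\Omega_N''\cap\{|\zeta_k-z|\le\varrho\}\big)\le C_2\,4^k\,\frac{\varrho}{r_k}\Big(1+\frac{\sqrt N}{\Pi_k}\Big).\tag{15}$$

Proof. The first claim holds since $x$ has variance $1/N$. Taking $C_2\ge8$, we may assume $\varrho\le r_k/8$.

Condition on $\mathcal A$, within $\Omega_N'$. Since $|\zeta_k|>r_k/2$, the inequality $|\zeta_k-z|\le\varrho$ confines $\varphi_k$ modulo $2\pi$ to an arc of length at most $9\varrho/r_k<\pi$. By Lemma 4.4, the preimage of this arc in $[-\omega,\omega]$ is a union of intervals of length at most $l_1=C2^k\varrho/(r_k\Pi_k)$. They are separated by gaps of length at least $l_2=c\,2^{-k}/\Pi_k$.

The density of $x$ is unimodal and bounded by $\sqrt N$. On each of these intervals, with at most two exceptions, it is bounded by its average over the adjacent gap on the side of the origin. Each gap is used at most once. The union therefore has probability at most $l_1(2\sqrt N+1/l_2)$, which gives (15). □

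## 5 Time horizon of the ensemble Kalman filter

### 5.1 Upper bound on the error

**Theorem 5.1** *Let Assumption A′ hold. For every $p\ge2$ there is $C_p$ such that, for every $k$ and every $1$-Lipschitz function $\phi$,*
$$\sup_{N\ge1}\sqrt N\,\Big\|\frac1N\sum_{i=1}^N\phi(X_k^{i,a})-\int\phi\,d\bar\mu_k^a\Big\|_p\le L^{k^3/6}\exp\{C_p(k+1)^2\log(k+2)\}.$$
*For every $c_0\in(0,1)$, $\max_{k\le c_0k_*(N)}\mathcal E_k^N\to0$ in probability. In particular, $\mathbb P(\tau_N>c_0k_*(N))\to1$.*

Proof. The error is at most $\Delta_k+|\langle\phi(\bar X_k^a)\rangle-\int\phi\,d\bar\mu_k^a|$. Proposition 2.3 bounds the first term. The Marcinkiewicz–Zygmund inequality and Lemma 2.2 bound the second.

Apply the resulting estimate to the coordinate functions and sum over $k\le c_0k_*(N)$. Since $L^{k_*(N)^3/6}=\sqrt N$, we get $\sum_k\mathbb E\,\mathcal E_k^N\le N^{(c_0^3-1)/2+o(1)}\to0$. □

### 5.2 Lower bound and breakdown

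**Theorem 5.2** *Let $L>1$, $d\ge1$, $0<\delta<1$ and $0<\kappa<\theta_d$. There is a time-invariant model on $\mathbb R^{2d+3}$ in which*

- *the drift is $L$-Lipschitz and satisfies $|f(x)|\le\delta|x|$,*
- *$d$ coordinates are observed, and $Q=I$, $R=I$,*
- *$\eta_0$ is a mixture of two centred Gaussian distributions,*

*and there is a set of observation sequences, of probability at least $1-\delta$ under this model, for each of which Assumption A′ and the following statements hold.*

*(i) For all $k\ge k_0$, where $k_0$ depends only on the model,*
$$\liminf_{N\to\infty}\sqrt N\ \mathbb E\,\mathcal E_k^N\ge L^{\kappa k^3/6}.$$

*(ii) With probability tending to one, $\mathcal E_k^N\ge L^{\kappa k^2/2}$ for all $k$ in the range*
$$\kappa^{-1/3}k_*(N)\le k\le(\log N)^{2/5}.$$
*In particular, $\mathbb P(\tau_N\le\kappa^{-1/3}k_*(N)+1)\to1$.*

*(iii) For any sequence $k=k(N)$ in this range, the Prokhorov distance between $\mu_k^{N,a}$ and $\bar\mu_k^a$ tends to $1$ in probability.*

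Proof. Take the model of Section 3 and the admissible sequences, and apply Proposition 3.2. By Lemma 3.1(a),
$$\log r_k\sim\tfrac12\theta k^2\log\Lambda,\qquad \log\Pi_k\sim\tfrac16\theta k^3\log\Lambda .$$
Put $\varrho_k=L^{\kappa k^2/2}$. Since $\Lambda^\theta>L^\kappa$, there are $k_0$ and $c>0$ such that, for $k\ge k_0$,
$$\Pi_k\ge L^{\kappa k^3/6},\qquad 8C_2\,4^k\varrho_k/r_k\le e^{-ck^2}.\tag{16}$$
Let $\bar\zeta_k$ be the $z$-component of the mean of $\bar\mu_k^a$. It is deterministic, and $\mathcal E_k^N\ge|\zeta_k-\bar\zeta_k|$.

(i) Fix $k\ge k_0$ and take $N$ large, with $N\ge\Pi_k^2$. Apply (15) with $z=\bar\zeta_k$ and $\varrho=r_k\Pi_k/(4C_24^k\sqrt N)$. The right-hand side is at most $1/2$, so by (16),
$$\liminf_N\sqrt N\,\mathbb E\,\mathcal E_k^N\ge\frac{r_k\Pi_k}{8C_24^k}\ge\Pi_k\ge L^{\kappa k^3/6}.$$

(ii) For large $N$ and $k$ in the stated range, (16) gives $\Pi_k\ge\sqrt N$. Hence, for every $z\in\mathbb C$,
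$$\mathbb P\big(\Omega_N''\cap\{|\zeta_k-z|\le\varrho_k\}\big)\le e^{-ck^2}.\tag{17}$$
Take $z=\bar\zeta_k$ and sum over the range, whose lower end tends to infinity.

(iii) Let $\mathcal U$ be the random set of states with $|z-\zeta_k|\le\varrho_k-1$, and let $\mathcal U^1$ be its $1$-neighbourhood. On $\Omega_N''$, Lemma 4.4 gives
$$\mu_k^{N,a}(\mathcal U)\ge1-C/(\varrho_k-1)^2 .$$
Integrating (17) against $\bar\mu_k^a$ gives $\mathbb E[\mathbf 1_{\Omega_N''}\,\bar\mu_k^a(\mathcal U^1)]\le e^{-ck^2}$. The Prokhorov distance is at least $\mu_k^{N,a}(\mathcal U)-\bar\mu_k^a(\mathcal U^1)$, which tends to $1$ in probability. □

Since $\theta_d\to1$, the two theorems together give the following.

**Corollary 5.3** *For every $L>1$,*
$$\sup\ \limsup_{k\to\infty}\frac1{k^3}\log\Big(\sup_{N\ge1}\sqrt N\,\mathbb E\,\mathcal E_k^N\Big)=\frac{\log L}{6},$$
*where the first supremum is over all dimensions, models and observation sequences satisfying Assumption A′ with this $L$. The last assertion of Theorem 5.1 fails in general for every $c_0>1$.*

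## 6 Conclusion and perspectives

For Lipschitz drifts with $L>1$, the time dependence in the $1/\sqrt N$ estimate of [9] can be made explicit, and its worst-case order is $\exp(\Theta(k^3))$. Time invariance, dissipativity of the signal, nondegenerate noise and a correctly specified model do not lower this order, even when they all hold together. The error in question separates the EnKF from its own limit, and is distinct from the difference between that limit and the Bayesian filter.

On the same model, even the simplest particle filter follows its limit for much longer. Simulate $N$ signal paths and weight them by $\prod_{j\le k}q^V(Y_j-HX_j)$, where $q^V$ is the standard Gaussian density. The weights are at most $1$, and their mean $Z_k$ is the density of $(Y_0,\dots,Y_k)$. For $|\phi|\le1$, the normalised estimate of the Bayesian filter therefore has mean error at most $2/\sqrt{NZ_k}$.

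Under the model, $\prod_{j\le k}q^V(Y_j)/Z_k$ has expectation $1$, so almost surely it is eventually at most $k^2$. Also $\sum_{j\le k}|Y_j|^2=O(k)$ almost surely, since $|f(x)|\le\delta|x|$. Hence $Z_k\ge e^{-O(k)}$, and this particle filter remains accurate for a number of steps at least of order $\log N$.

Several questions are not settled here. In a fixed observation dimension $d$, we only place the worst-case coefficient of $k^3\log L$ between $\theta_d/6$ and $1/6$. The construction needs local expansion, and gives no lower bound for $L\le1$. It also uses very large scales and an EnKF without inflation or localization. It therefore limits what general theorems can assert, and makes no prediction for a particular geophysical model. It would be useful to know which modifications of the gain restore a logarithmic horizon for all Lipschitz drifts.
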